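# THE SMALLEST TOLERANCES AT WHICH LEAST SQUARES STOPPING CRITERIA CAN BE TRIGGERED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Paige and Titley-Peloquin found that the stopping criteria of LSQR can overlook an acceptable least squares solution, and proposed a test based on the projected residual. We determine how much tests of this kind can gain in the worst case. We assume that the tests are evaluated exactly, while products with $A$ and $A^T$ carry arbitrary normwise relative errors of size at most $\varepsilon$. For equal tolerances on $A$ and $b$, the smallest reachable tolerance has order $\varepsilon^{1/2}$ for the LSQR criteria, $\varepsilon^{1/2}$ for the projected residual test, and $\varepsilon^{2/3}$ for their combination. Below these levels every method needs, on some problem, a number of iterates exponential in the number of unknowns. We also find the thresholds for unequal tolerances. Finally, suppose the residual norm test is supplemented by $k$ orthogonally invariant tests whose certificates are linear in the residual. For fixed $k$, equal tolerances and sufficiently many unknowns, the best possible exponent is exactly $(4k-2)/(4k-1)$. Up to dimensional factors, the lower bounds also hold for all programs in the standard model of rounding errors.

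**Key words.** Linear least squares, stopping criteria, backward error, attainable accuracy, lower bounds.

**AMS subject classifications.** 65F10, 65F20, 65G50, 68Q17.

## 1. Introduction.

Let $A\in\mathbb{R}^{m\times n}$ have rank $n<m$, and let $0\ne b\in\mathbb{R}^m$. An iterative method for the least squares (LS) problem

$$\min_x\|b-Ax\| \tag{1.1}$$

may stop once its iterate $x$ exactly solves a problem whose data lie within relative distances $\alpha$ of $A$ and $\beta$ of $b$. Put $r\equiv b-Ax$, and let $P_A$ be the orthogonal projector onto the range of $A$. Each of the following conditions guarantees that this has happened:

$$
\begin{array}{ll}
\text{criterion 1:}&\|r\|\le\alpha\|A\|\|x\|+\beta\|b\|,\\
\text{criterion 2:}&\|A^Tr\|\le\alpha\|A\|\|r\|,\\
\text{LStest1:}&\|P_Ar\|\le\alpha\|A\|\|x\|+\beta\|b\|.
\end{array}\tag{1.2}
$$

The first two are used in LSQR [13], and go back to Rigal and Gaches [15] and Stewart [16]. Chang, Paige and Titley-Peloquin [2] showed that in finite precision both can remain unsatisfied after a backward stable iterate has appeared. They introduced the third, which in their experiments was triggered at tolerances close to the unit roundoff $u$.

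We ask for which $\alpha$ and $\beta$ *some* method can trigger such tests on *every* problem, when products with $A$ and $A^T$ have relative accuracy $\varepsilon$. For $\varepsilon\lesssim\alpha,\beta<1/12$ and $n$ large enough, the answers are as follows, up to constant factors. In the last two rows the $k$ tests are chosen in the best way, and in the last row the constants depend on $k$.

| Tests in use | Smallest $\alpha=\beta$ | General $\alpha,\beta$ |
|---|---|---|
| criteria 1 and 2 | $\varepsilon^{1/2}$ | $\alpha^2\gtrsim\varepsilon$ |
| LStest1 | $\varepsilon^{1/2}$ | $\alpha\beta\gtrsim\varepsilon$ |
| all three | $\varepsilon^{2/3}$ | $\alpha\beta\gtrsim\varepsilon$ or $\alpha^3\gtrsim\varepsilon^2$ |
| all three and $k$ filter tests | $\varepsilon^{(2k+2)/(2k+3)}$ | Theorems 3.2 and 4.3 |
| criterion 1 and $k$ linear tests | $\varepsilon^{(4k-2)/(4k-1)}$ | not treated |

The closest earlier work is that of Gratton, Jiránek and Titley-Peloquin [7]. It shows that the bounds behind (1.2) can simultaneously overestimate the backward error, by a factor depending on the condition number; see also [10, §2]. Such a statement about given vectors leaves open whether a method could produce other vectors that pass.

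The sensitivity of the LS residual, which drives our examples, is classical [18, 9]. The attainable accuracy of particular recurrences is studied in [1], and estimates of $\|P_Ar\|$ are developed in [11, 14]. The lower bounds in [5] apply to all methods, but count exact products and do not concern attainable tolerances. Hallman [10] recently asked why good upper bounds on the backward error seem harder to find than good lower bounds. Our results identify an obstruction for one natural class of upper bounds. We are not aware of earlier sharp thresholds that hold for all methods.

Section 2 defines linear tests and filter tests. Sections 3 and 4 give matching upper and lower bounds for filter tests, and Section 5 does the same for general linear tests. Section 6 extends the lower bounds to two other error models. We give an illustration in Section 7 and conclude in Section 8.

### 1.1. Notation.

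All norms are 2-norms. Using $\|A\|_F$ in the tests changes the effective value of $\alpha$ by a factor of at most $\sqrt n$. We assume throughout that $0<\alpha,\beta<1/12$.

The smallest singular value of $A$ is $\sigma_{\min}$, a dagger denotes the Moore–Penrose inverse, and $e_j$ is a coordinate vector. For an index set $Y$, the vector $x_Y$ agrees with $x$ on $Y$ and is zero elsewhere. Vectors in $\mathbb{R}^n$ are padded with zeros when used in $\mathbb{R}^m$. The following quantities recur.

| Quantity | Defined in | Meaning |
|---|---|---|
| $\xi(x,\alpha,\beta)$ | (2.1) | backward error in units of the tolerances |
| $d$ | (2.2) | permitted change in the residual |
| $M_\lambda$ | (2.4) | Tikhonov filter |
| $\Gamma(g)$ | (2.5) | decides whether a filter rule can be triggered |

## 2. Acceptable solutions and linear tests.

Following [2], we call $x$ *acceptable* if $\xi(x,\alpha,\beta)\le1$, where

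$$
\begin{aligned}
\xi(x,\alpha,\beta)\equiv\min\{\xi:\ &(A+E)^T[b+\Delta b-(A+E)x]=0,\\
&\|E\|\le\xi\alpha\|A\|,\ \|\Delta b\|\le\xi\beta\|b\|\}.
\end{aligned}\tag{2.1}
$$

We call $w\in\mathbb{R}^m$ a *certificate* for $x$ if

$$\|A^Tw\|\le\alpha\|A\|\|w\|,\qquad \|r-w\|\le d\equiv\alpha\|A\|\|x\|+\beta\|b\|. \tag{2.2}$$

The next lemma adapts the description of feasible perturbations by Waldén, Karlson and Sun [17].

**Lemma 2.1.** *If $x$ is acceptable, with perturbations $E$ and $\Delta b$, then $w=b+\Delta b-(A+E)x$ is a certificate. Conversely, if $x$ has a certificate, then $\xi(x,\alpha,\beta)\le\sqrt2$.*

*Proof.* The first claim follows from $A^Tw=-E^Tw$ and $r-w=Ex-\Delta b$. For the second, put

$$E_1=\frac{\alpha\|A\|\|x\|}{d}(r-w)x^\dagger,\qquad \Delta b=-\frac{\beta\|b\|}{d}(r-w).$$

These are within the tolerances, and $b+\Delta b-(A+E_1)x=w$. Let $\Pi=ww^\dagger$ and $E=-\Pi A+(I-\Pi)E_1$. The vector $b+\Delta b-(A+E)x$ is a multiple of $w$, so it is orthogonal to the range of $A+E=(I-\Pi)(A+E_1)$. The two terms of $E$ have orthogonal ranges, and each has norm at most $\alpha\|A\|$. □

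The conditions in (1.2) are exactly (2.2) with $w=0$, $w=r$ and $w=(I-P_A)r$. It is natural to try to improve them by using other linear functions of $r$.

A *linear test* is a map $A\mapsto M(A)\in\mathbb{R}^{m\times m}$ such that

$$M(tUAV^T)=UM(A)U^T\quad\text{for all }t>0\text{ and orthogonal }U,V. \tag{2.3}$$

A vector $x$ *passes* the test if $w=M(A)r$ is a certificate. We place no limit on the cost of forming $M(A)$. A *rule* is a finite list of linear tests that includes criterion 1, and $x$ passes the rule if it passes at least one of them. Adding criterion 1 to LStest1 changes nothing, since the former implies the latter.

A *filter test* has $M(A)=f\big((AA^T)^{1/2}/\|A\|\big)$ for a fixed nonincreasing function $f:[0,1]\to[0,1]$. The three tests in (1.2) have this form. So does the Tikhonov test with parameter $0<\lambda\le1$, which for $\|A\|=1$ uses

$$M_\lambda\equiv\lambda^2(AA^T+\lambda^2I)^{-1}=I-A(A^TA+\lambda^2I)^{-1}A^T. \tag{2.4}$$

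Let $s,p\in\{0,1\}$ and $k\ge0$. A *filter rule of type $(s,p,k)$* consists of criterion 1, criterion 2 if $s=1$, LStest1 if $p=1$, and $k$ further filter tests. The further filters may depend on $\alpha$, $\beta$ and the precision. For such a rule we define

$$\Gamma(g)\equiv g^{p+2k}\max\{\beta,\ s\alpha g\}. \tag{2.5}$$

**Remark 2.1.** Theorem 5.2 of [2] asserts that the ratio of $\xi$ to $\psi\equiv\|P_Ar\|/d$ tends to 1 as $x$ tends to the LS solution. This does not hold in general. Take $\alpha=\beta$, $0<\sigma<1$ and

$$A=\begin{bmatrix}1&0\\0&\sigma\\0&0\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\\1\end{bmatrix},\qquad x=\begin{bmatrix}1\\h\end{bmatrix}.$$

Stewart's perturbation $E=-rr^\dagger A$ gives $\xi\le\sigma^2|h|/\alpha$, whereas $\psi=\sigma|h|/(\alpha(\|x\|+\sqrt2))$. Hence $\limsup_{h\to0}\xi/\psi\le(1+\sqrt2)\sigma$. This is consistent with [7, 8].

## 3. Tolerances that can be reached.

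Our upper bounds use two vectors:

**(H)** a vector $x_0$ with $\xi(x_0,\varepsilon,\varepsilon)\le1$, and a unit right singular vector $v$ for the smallest singular value of some $A+F$ with $\|F\|\le\varepsilon\|A\|$.

A backward stable LS solver and singular value decomposition supply these with $\varepsilon=\mathcal O(u)$; see [6].

They can also be computed from any $\tilde A$ with $\|\tilde A-A\|\le\varepsilon\|A\|$. The $n$ products $Ae_j$, each of accuracy $\varepsilon/\sqrt n$, give such a matrix. If the number of products is unrestricted, accuracy $\varepsilon/4$ suffices. To see this, apply $A$ to a $\frac12$-net of the unit sphere and choose $\tilde A$ to minimize the largest discrepancy from the answers. Then $\|(\tilde A-A)h\|\le\varepsilon\|A\|/2$ on the net, which gives the required bound.

**Lemma 3.1.** *Let $\|A\|=1$, $\alpha,\beta\ge10\varepsilon$ and $g=\alpha/(5\varepsilon)$. Suppose that $\xi(x,\varepsilon,\varepsilon)\le1$ and that $x$ fails criterion 1. Put $\rho=\|r\|$ and $\omega=\alpha\rho/d$. Then $\alpha<\omega\le2\alpha/\beta\le g$, and $x$ passes*

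1. *criterion 2 if $\omega\ge1/g$;*
2. *LStest1 if $\omega\le2\sigma_{\min}g$;*
3. *the Tikhonov test with parameter $\min\{\lambda,1\}$ if $\lambda/g\le\omega\le\lambda g$.*

*Proof.* Failure of criterion 1 means that $\rho>d$, so $\omega>\alpha$. By Lemma 2.1, $r=w_*+e$, where $w_*$ is the residual of the perturbed problem and

$$\|e\|\le\varepsilon(\|x\|+\|b\|)\le d/10<\rho/10,\qquad \|A^Tw_*\|\le\varepsilon\|w_*\|\le1.1\varepsilon\rho. \tag{3.1}$$

Since $w_*$ is an LS residual, $0.9\rho\le\|w_*\|\le(1+\varepsilon)\|b\|$. Thus $\rho\le2\|b\|$ and $\omega\le2\alpha/\beta\le g$. Using $\|b\|\le\rho+\|x\|$ and $\|x\|\le\rho/\omega$, we also have

$$\|e\|\le\varepsilon\rho(1+2/\omega),\qquad \varepsilon\rho=\omega d/(5g).$$

In case 1, $\|A^Tr\|\le\varepsilon\rho(2.1+2g)\le0.61\alpha\rho$. In case 2,

$$\|P_Ar\|\le\|e\|+1.1\varepsilon\rho/\sigma_{\min}\le0.54d.$$

In case 3 we may assume $\lambda\le1$, because $\lambda>1$ implies $1/g\le\omega\le g$. For every vector $h$, (2.4) gives

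$$
\|(I-M_\lambda)h\|\le\min\Big\{\|h\|,\frac{\|A^Th\|}{2\lambda}\Big\},\qquad
\|A^TM_\lambda h\|\le\min\Big\{\|A^Th\|,\frac{\lambda\|h\|}2\Big\}. \tag{3.2}
$$

For $w=M_\lambda r$ it follows that $\|r-w\|\le d/10+0.55\varepsilon\rho/\lambda\le0.21d$. Hence $\|w\|\ge0.79\rho$, while

$$\|A^Tw\|\le1.1\varepsilon\rho+\lambda\|e\|/2\le\varepsilon\rho(1.6+g)\le0.36\alpha\rho.$$

So $w$ is a certificate. □

**Theorem 3.2.** *Assume (H), $\alpha,\beta\ge10\varepsilon$, and*

$$\Gamma(g)\ge2,\qquad g=\alpha/(5\varepsilon).$$

*Take the filter rule of type $(s,p,k)$ whose further tests are Tikhonov tests with parameters $\lambda_j=\min\{1,\alpha g^{p+2j-1}\}$, $j=1,\dots,k$. If $p=0$ or $\sigma_{\min}\ge\alpha\|A\|/2$, then $x_0$ passes this rule. Otherwise $tv$ passes it for every $t\ge4\|b\|/(\alpha\|A\|)$.*

*Proof.* Scale so that $\|A\|=1$. In the last case $\|Av\|\le\sigma_{\min}+2\varepsilon\le0.7\alpha$. Hence $\|b-tAv\|\le0.95\alpha t$, and criterion 1 holds.

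In the other cases, suppose that $x_0$ fails criterion 1. Parts 2 and 3 of Lemma 3.1 cover all $\omega$ in $(\alpha,\alpha g^{p+2k}]$. If $g^{p+2k}\beta\ge2$, this interval contains every possible $\omega$. If not, then $s=1$ and $\alpha g^{p+2k}\ge1/g$, so part 1 covers the remaining values. □

The large vector $tv$ is used only when $A$ is within the tolerance of a rank deficient matrix. Its role is to show that the lower bound below is sharp.

## 4. Tolerances that cannot be reached.

### 4.1. Methods and hard families.

A *method with $\varepsilon$-accurate products* knows $b$, the tolerances and the rule. It may request any number of products $Ah$ and $A^Th$, each returned with an error of norm at most $\varepsilon\|A\|\|h\|$. Its other computations are exact and may be randomized. It proposes iterates $x_1,x_2,\dots$, and is stopped when one passes the rule, evaluated exactly for $(A,b)$.

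An *$(\varepsilon,\delta)$-hard family* for a rule consists of a fixed matrix $A_0$, a fixed vector $b$, a number $\eta>0$, and a random matrix $A$ of rank $n$, such that:

* $\|A\|=\|A_0\|=1$ and $\|A-A_0\|\le\varepsilon$;
* for each fixed $x$, the probability that some vector within distance $\eta$ of $x$ passes the rule for $(A,b)$ is at most $\delta$.

**Lemma 4.1.** *Suppose a rule has an $(\varepsilon,\delta)$-hard family. For every method with $\varepsilon$-accurate products and every $L$, there are a problem and admissible errors for which the method is stopped within $L$ iterates with probability at most $L\delta$.*

*Proof.* Answer every request using $A_0$. The sequence of iterates, continued as if each had been rejected, is then independent of $A$. A union bound gives probability at most $L\delta$ on average over $A$, and hence for some $A$. □

In our families a vector can pass only if it locates a hidden random direction. Fix $\gamma_0>0$, and let $y$ be a unit vector supported on an index set $Y$. We say that $x$ *reveals* $y$ if

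$$\|x_Y-\gamma y\|\le\tfrac25\gamma\quad\text{for some }\gamma\ge\gamma_0.$$

**Lemma 4.2.** *Let $|Y|=q\ge2$, and let $y$ be uniformly distributed on the unit vectors supported on $Y$. For fixed $x$, the probability that some vector within distance $\gamma_0/10$ of $x$ reveals $y$ is at most $2^{1-q}$.*

*Proof.* The event implies that $y$ is within distance $1/2$ of the span of $x_Y$, which is impossible if $x_Y=0$. Otherwise the squared distance has density proportional to $t^{a-1}(1-t)^{-1/2}$ on $(0,1)$, where $a=(q-1)/2$. Now

$$\int_0^{1/4}\frac{t^{a-1}\,dt}{\sqrt{1-t}}=4^{-a}\int_0^1\frac{t^{a-1}\,dt}{\sqrt{1-t/4}}\le2^{1-q}\int_0^1\frac{t^{a-1}\,dt}{\sqrt{1-t}}.\qquad\square$$

### 4.2. The construction.

We choose a residual norm that is far from the cutoff of every filter. A small rotation of the range of the matrix then defeats the filters with low cutoffs. A small rotation of its right singular vectors defeats the others.

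**Theorem 4.3.** *Let $m>n\ge8$, $\alpha,\beta\ge\varepsilon$, and*

$$\Gamma(g)<1/12,\qquad g=30\alpha/\varepsilon.$$

*Then every filter rule of type $(s,p,k)$ has an $(\varepsilon,2^{3-\lfloor n/2\rfloor})$-hard family. Consequently, for every method with $\varepsilon$-accurate products there are a problem and admissible errors for which, with probability at least $1/2$, the first $2^{\lfloor n/2\rfloor-4}$ iterates all fail the rule.*

*Proof.* **The residual norm.** To each filter $f$ in the rule, other than criterion 1, assign the cutoff

$$c=\sup\big(\{\sigma:f(\sigma)\ge1/2\}\cup\{12\alpha\}\big)\in[12\alpha,1].$$

LStest1 has $c=12\alpha$, and criterion 2 has $c=1$. Consider the open interval

$$J=\Big(12\alpha g^p,\ \frac{\alpha}{\max\{\beta,s\alpha g\}}\Big).$$

It is disjoint from $[c/g,cg]$ for whichever of these two tests are counted by $p$ and $s$. By hypothesis the ratio of its endpoints exceeds $g^{2k}$, so the $k$ remaining intervals $[c/g,cg]$ cannot cover it.

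Choose $\rho\in J$ outside all these intervals. Then $12\alpha\le\rho\le\alpha/\beta$. Every test other than criterion 1 is either *low*, with $c<\rho/g$, or *high*, with $c>\rho g$.

**The family.** Put

$$\sigma_-=\max\{\rho/g,12\alpha\},\qquad \sigma_0=\min\{\rho,1\},\qquad \sigma_+=\min\{\rho g,1\}.$$

Since $\rho/g\le\varepsilon/(30\beta)<1$, we have $12\alpha\le\sigma_-\le\sigma_0\le\sigma_+\le1$.

Let $Y$ and $Z$ be disjoint subsets of $\{3,\dots,n\}$, each of size $q=\lfloor n/2\rfloor-1$. Let $A_0$ be the $m\times n$ diagonal matrix with entries $\sigma_-$ on $Y$, $\sigma_+$ on $Z$, $\sigma_0$ in position 2, and 1 elsewhere on the diagonal. Set

$$b=\sigma_0e_2+\rho e_m,\qquad\text{so that}\quad \beta\|b\|\le\sqrt2\,\alpha.$$

Choose uniformly distributed unit vectors $y$ and $z$ supported on $Y$ and $Z$. Put $\theta=\varepsilon/\sigma_-$ and $\phi=\varepsilon/\sigma_+$, which both lie in $[\varepsilon,1/12]$. Let $Q$ and $R$ be the rotations in the planes $\operatorname{span}\{e_m,y\}\subset\mathbb{R}^m$ and $\operatorname{span}\{e_2,z\}\subset\mathbb{R}^n$ for which

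$$Q^Te_m=\cos\theta\,e_m+\sin\theta\,y,\qquad Re_2=\cos\phi\,e_2+\sin\phi\,z.$$

Define $A=QA_0R^T$. Then $A-A_0=(Q-I)A_0+A_0(R^T-I)$. These two terms occupy disjoint rows and columns, and their norms are at most $\theta\sigma_-$ and $\phi\sigma_+$. Hence $\|A-A_0\|\le\varepsilon$.

Take $\gamma_0=\varepsilon/2$. By Lemma 4.2, it suffices to show that every $x$ that passes reveals $y$ or $z$. With $\tilde x=R^Tx$ we have $\tilde x_Y=x_Y$ and

$$Q^Tr=\sigma_0e_2+\rho\cos\theta\,e_m+\rho\sin\theta\,y-A_0\tilde x. \tag{4.1}$$

**Criterion 1 and the low tests.** Suppose that $x$ does not reveal $y$, and put $\gamma=\rho\sin\theta/\sigma_-\ge\gamma_0$. By (4.1),

$$\|P_Ar\|\ge\sigma_-\|\gamma y-x_Y\|>\tfrac25\rho\sin\theta. \tag{4.2}$$

The LS solution is $R(e_2+\gamma y)$, so

$$\|x\|\le1+\gamma+\|P_Ar\|/\sigma_-\le1+3.5\|P_Ar\|/\sigma_-.$$

Therefore

$$d\le(1+\sqrt2)\alpha+\tfrac7{24}\|P_Ar\|. \tag{4.3}$$

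Criterion 1 would now give $\|r\|<4\alpha$. This is impossible, because $\|r\|\ge\rho\cos\theta>11\alpha$.

If the rule has a low test, then $\sigma_-=\rho/g$, and that filter is below $1/2$ at every singular value of $A$. Passing it requires $\frac12\|P_Ar\|\le\|r-w\|\le d$. By (4.3), this gives $\|P_Ar\|<11.6\alpha$. But (4.2) gives

$$\|P_Ar\|>\tfrac25(0.99)g\varepsilon=11.88\alpha.$$

Thus a vector that passes criterion 1 or a low test reveals $y$.

**The high tests.** Suppose that $x$ passes a high test, with certificate $w$. Then $\sigma_+=\rho g$ and $\sigma_0=\rho$, and the filter is at least $1/2$ at both of these values.

From $\|A^Tw\|\le\alpha\|w\|$ we obtain $\|P_Aw\|\le\|w\|/12$. Since $\|(I-P_A)w\|\le\rho$, it follows that $\|w\|\le1.01\rho$ and $\|A^Tw\|\le1.01\alpha\rho$. The components of $R^TA^Tw$ in position 2 and on $Z$ then give

$$\tfrac12\rho^2|1-\tilde x_2|\le1.01\alpha\rho,\qquad \tfrac12\sigma_+^2\|\tilde x_Z\|\le1.01\alpha\rho.$$

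Hence $\tilde x_2\ge0.83$ and $\|\tilde x_Z\|\le0.07\phi$. Finally, $x=R\tilde x$ gives $x_Z=\tilde x_Z+\gamma'z$, where

$$\gamma'=\tilde x_2\sin\phi-(1-\cos\phi)z^T\tilde x_Z\ge0.8\phi\ge\gamma_0.$$

So $x$ reveals $z$. The last assertion of the theorem follows from Lemma 4.1. □

The fixed vector $e_2$ solves the problem $(A_0,b)$, so it is acceptable for every member of this family. An acceptable solution is therefore easy to find, although one that the rule recognizes is not.

**Corollary 4.4.** *Let $m>n\ge8$, $\alpha=\beta=\tau\in[\varepsilon,1/12)$ and $N=s+p+2k$. The conclusion of Theorem 4.3 holds if $\tau<\frac1{30}\varepsilon^{N/(N+1)}$. Under (H), the conclusion of Theorem 3.2 holds if $\tau\ge10\,\varepsilon^{N/(N+1)}$.*

*Proof.* Here $\Gamma(g)=\tau g^N$ for $g\ge1$. Substitute $g=30\tau/\varepsilon$ and $g=\tau/(5\varepsilon)$. □

These constants do not depend on $k$. Thus, for fixed $C>10$, reaching $\tau=C\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ filter tests as $\varepsilon\to0$.

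## 5. General linear tests.

A linear test need not be monotone, and it may be tuned to all the singular values of $A$. This freedom improves the exponent when $k\ge2$, but does not bring it to 1.

**Theorem 5.1.** *Let $k\ge1$, $q=\lfloor(n-1)/k\rfloor\ge2$ and $\alpha=\beta=\tau$, where*

$$\varepsilon\le\tau\le\frac{1}{30\sqrt k}\,\varepsilon^{(4k-2)/(4k-1)}.$$

*Then every rule consisting of criterion 1 and $k$ linear tests has an $(\varepsilon,k2^{1-q})$-hard family.*

*Proof.* Put $\gamma_0=\varepsilon/(2\sqrt k)$, $g=15\tau/\gamma_0$, and $\sigma_i=g^{1-2i}$ for $i=1,\dots,k$. The hypothesis gives $g\ge30$ and

$$\sigma_k\ge g^{-2k}\ge\sigma_k^2\ge12\tau. \tag{5.1}$$

Take disjoint sets $Y_1,\dots,Y_k\subset\{2,\dots,n\}$ of size $q$. Let $A_0$ be diagonal, with entries $\sigma_i$ on $Y_i$ and 1 elsewhere on the diagonal.

Applying (2.3) to sign changes shows that each $M(A_0)$ is diagonal. Applying it to permutations within $Y_i$ shows that its diagonal has a constant value $\mu_i$ on $Y_i$. Say that a test *matches* $j\in\{0,\dots,k\}$ if

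$$\{i:\mu_i<1/2\}=\{1,\dots,j\}.$$

Each test matches at most one $j$, so some $j$ is matched by none of the $k$ tests. Fix this $j$, and put $\rho=g^{-2j}$ and $b=e_1+\rho e_m$. Then $12\tau\le\rho\le1$. Moreover, $\sigma_i\ge g\rho$ for $i\le j$, and $\sigma_i\le\rho/g$ for $i>j$.

Let $y_i$ be a uniformly distributed unit vector supported on $Y_i$. Let $Q$ be the product of the two commuting plane rotations, through angles $\phi,\theta\in[0,\pi/2)$, determined by

$$Q^Te_1=\cos\phi\,e_1+\gamma_0\sum_{i\le j}y_i,\qquad Q^Te_m=\cos\theta\,e_m+\gamma_0\sum_{i>j}\frac{y_i}{\sigma_i}.$$

Here $\sin\phi\le\varepsilon/2$ and $\sin\theta\le1/24$. Set $A=QA_0$.

The two rotations change disjoint rows and columns of $A_0$. The first change has norm at most $\phi\le\varepsilon$. Since $A_0^Te_m=0$, the second, if present, has norm at most $(\theta/\sin\theta)\gamma_0\sqrt k\le\varepsilon$. Thus $\|A-A_0\|\le\varepsilon$. Also

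$$(Q^Tr)_{Y_i}=a_iy_i-\sigma_ix_{Y_i},\qquad a_i\equiv\gamma_0\max\{1,\rho/\sigma_i\}. \tag{5.2}$$

Suppose that $x$ passes, with certificate $w$. We first bound $d$. As before, $\|P_Aw\|\le\|w\|/12$, and so $\|w\|\le1.01(\rho+d)$. By (5.1), the LS solution $\hat x$ satisfies

$$\|\hat x\|\le1+\frac{\sqrt k\,\gamma_0}{\sigma_k^2}\le\frac{25}{24},$$

and

$$\|x-\hat x\|=\|A^\dagger r\|\le\frac{\|r-w\|}{\sigma_k}+\frac{\|A^Tw\|}{\sigma_k^2}\le\frac d{12\tau}+\frac{1.01(1+d)}{12}.$$

Inserting these bounds into $d\le\tau(\|x\|+\sqrt2)$ and using $\tau<1/12$ gives

$$d\le3\tau,\qquad\|w\|\le1.3\rho. \tag{5.3}$$

The test that was passed is not criterion 1, because $\|r\|\ge\rho\cos\theta>3\tau$.

Suppose also that $x$ reveals no $y_i$. Since $a_i/\sigma_i\ge\gamma_0$, each vector in (5.2) has norm greater than $2a_i/5$. We have $Q^Tw=M(A_0)Q^Tr$, and the test does not match $j$. There are two possibilities.

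* For some $i\le j$, $\mu_i\ge1/2$. Then $\|A^Tw\|>\sigma_ia_i/5\ge g\gamma_0\rho/5=3\tau\rho$.
* For some $i>j$, $\mu_i<1/2$. Then $\|r-w\|>a_i/5\ge g\gamma_0/5=3\tau$.

Both contradict (2.2) and (5.3). So $x$ reveals some $y_i$, and Lemma 4.2 completes the proof. □

For $k=1$, Corollary 4.4 shows that a single Tikhonov test attains the exponent $2/3$. For larger $k$ we attain the exponent by lengthening the iterate along $v$. This lowers $\omega$ into a range that the tests cover.

**Theorem 5.2.** *Let $k\ge2$, $\|A\|=1$ and $\alpha=\beta=\tau$, where*

$$100\,\varepsilon^{(4k-2)/(4k-1)}\le\tau<1/12.$$

*Assume (H), and put $g=\tau/(5\varepsilon)$ and $D=\|x_0\|+\|b\|$. Consider the rule consisting of criterion 1, LStest1, and the Tikhonov tests with parameters $\min\{1,\sigma_{\min}g^{2j}\}$, $j=1,\dots,k-1$.*

*Either $x_0$ passes, or there is a $t_*\in[D,8D/\tau]$ such that $x$ passes whenever $\|x-x_0-tv\|\le\varepsilon t$ for some $t\in[t_*,2t_*]$. In particular, repeated doubling of $t$ produces a passing vector within $\mathcal O(\log(1/\tau))$ iterates.*

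*Proof.* The hypothesis implies $\varepsilon\le\tau/100$, $g\ge20$ and $\tau g^{4k-2}\ge100$. Suppose that $x_0$ fails. Write $\sigma=\sigma_{\min}$, $r_0=b-Ax_0$ and $\rho=\|r_0\|\le D$. Below, $r$ and $d$ refer to $x$.

If $\sigma<\tau/2$, take $t_*=8D/\tau$. Then $\|r\|\le D+t(\sigma+3\varepsilon)\le0.66\tau t$, while $d\ge\tau(t-D-\varepsilon t)\ge0.9\tau t$. So criterion 1 holds.

Now let $\sigma\ge\tau/2$, and put $\lambda=\sigma g^{2k-2}$. By parts 2 and 3 of Lemma 3.1, the failure of $x_0$ implies $\lambda g<\rho/D\le1$. Thus $\lambda$ is the last Tikhonov parameter in the rule. Also $\sigma<g^{1-2k}\le\tau g^{2k-1}/100$. Since $k\ge2$, it follows that

$$\sigma^2\le\tau\lambda g/100,\qquad \sigma^3/\lambda^2\le\tau/100. \tag{5.4}$$

Take $t_*=2\rho/(\lambda g)$, which lies in $[2D,4D/\tau]$. Then $d\ge\tau(t-D-\varepsilon t)\ge0.49\tau t$.

Let $(\tilde\sigma,\tilde u,v)$ be the singular triplet of $A+F$ in (H). We have

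$$\tilde\sigma\le1.02\sigma,\qquad\|Av-\tilde\sigma\tilde u\|\le\varepsilon,\qquad\|A^T\tilde u-\tilde\sigma v\|\le\varepsilon.$$

In particular, $\|Av\|$ and $\|A^T\tilde u\|$ are at most $1.04\sigma$. From (2.4),

$$\tilde\sigma\|(I-M_\lambda)\tilde u\|\le\frac{\tilde\sigma^2\|Av\|}{\lambda^2}+\frac{\tilde\sigma\varepsilon}{2\lambda}\le\frac{1.1\sigma^3}{\lambda^2}+\varepsilon.$$

Applying (3.1) to $x_0$, we can write $r=w_*-t\tilde\sigma\tilde u+e'$, where $\|e'\|\le\varepsilon D+2\varepsilon t\le3\varepsilon t$. Put $w=M_\lambda r$. By (3.2), (5.4) and $2\rho\le\lambda gt\le4\rho$,

$$
\begin{aligned}
\|r-w\|&\le0.55\varepsilon\rho/\lambda+t(1.1\sigma^3/\lambda^2+4\varepsilon)\le0.11\tau t\le d,\\
\|A^Tw\|&\le1.1\varepsilon\rho+1.1\sigma^2t+1.5\lambda\varepsilon t\le0.06\tau\rho.
\end{aligned}
$$

Finally, $(I-P_A)w=(I-P_A)r_0$, so (3.1) gives

$$\|w\|\ge\rho-\|P_Ar_0\|\ge\rho-\rho/10-1.1\varepsilon\rho/\sigma\ge0.87\rho.$$

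Hence $w$ is a certificate. □

## 6. Other models of error.

### 6.1. Independent random errors.

Independent errors can be reduced by averaging, so they change the obstruction into a cost. Suppose that each product with a vector $h$ has error $\varepsilon\|A\|\|h\|/\sqrt m$ times a fresh standard Gaussian vector.

**Corollary 6.1.** *Suppose a rule has an $(\varepsilon_0,\delta)$-hard family. Consider a method in this Gaussian model that uses at most $K$ products and $L$ iterates, and that on every problem is stopped with probability at least $1/2$. Then*

$$K\ge\frac1m\Big(\frac{\varepsilon}{\varepsilon_0}\Big)^2\ln\frac1{4L\delta}.$$

*Proof.* We use a standard relative entropy argument; see [3] for the tools. Run the method as if all its iterates were rejected. Compare two joint distributions of $A$ and the record of the run: one with noisy products formed from $A$, and one with noisy products formed from $A_0$. By the chain rule, their relative entropy is at most $Km\varepsilon_0^2/(2\varepsilon^2)$.

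Some iterate passes for $(A,b)$ with probability at least $1/2$ under the first distribution, and at most $L\delta$ under the second. By the data processing inequality, the relative entropy is at least $\frac12\ln(1/(L\delta))-\ln2$. □

For LStest1, Theorem 4.3 allows any $\varepsilon_0$ with $360\alpha\beta<\varepsilon_0\le\min\{\alpha,\beta\}$. Suppose that such values exist, that $m\le2n$, and that $L\le2^{n/4}$ with $n$ large. Then $\Omega\big((\varepsilon/(\alpha\beta))^2\big)$ products are necessary.

### 6.2. The standard model of rounding errors.

Now let a program read the entries of $A$ and $b$ exactly. It may use finitely many real constants, loops and random bits, together with exact copying, negation and comparisons. Each of the operations $+,-,\times,/$ and $\sqrt{\ }$ has relative error at most $u\le1/3$.

Demmel, Dumitriu and Holtz [4] proved impossibility results for polynomial evaluation in a model of this kind. As in their work, the point requiring care is that sums and differences of input entries can be computed to high relative accuracy.

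**Corollary 6.2.** *Let $m\ge4$, and suppose a rule has an $(\varepsilon,\delta)$-hard family with $\varepsilon\le u/(16m^6)$. For every such program and every $L$, there are a problem and admissible rounding errors for which one of the first $L$ iterates passes with probability at most $L\delta$.*

*Proof.* We first find orthogonal $U$ and $V$ such that the moduli of the entries of $G=UA_0V^T$ differ from each other, and from zero, by at least $\zeta=1/(2m^6)$.

Let $V$ map a leading right singular vector of $A_0$ to a multiple of $(1,2,\dots,n)^T$. The columns $c_j$ of $A_0V^T$, and the vectors $c_j\pm c_l$ for $j\ne l$, then have norm at least $n^{-3/2}$. Choose $U$ uniformly at random, with rows $u_i^T$.

A coordinate of a uniform unit vector in $\mathbb{R}^\ell$, $\ell\ge3$, has density at most $\sqrt\ell/2$. Hence each $G_{ij}$, and each $G_{ij}\pm G_{il}$ with $j\ne l$, lies in $[-\zeta,\zeta]$ with probability at most $\zeta\sqrt m\,n^{3/2}$. For $G_{ij}\pm G_{i'l}$ with $i\ne i'$, condition on $u_{i'}$ and use

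$$\mathbb E\,\|(I-u_{i'}u_{i'}^T)c_j\|^{-2}=\frac{m-2}{m-3}\,\|c_j\|^{-2}\le2\|c_j\|^{-2}.$$

This gives the same bound with an extra factor $\sqrt2$. There are $(mn)^2$ events in all, and their probabilities sum to less than 1. So a suitable $U$ exists.

By (2.3), $x$ passes for $(tUAV^T,Ub)$ exactly when $tV^Tx$ passes for $(A,b)$. Fix $t>0$ so small that $\sqrt n\,\varepsilon t^2\le\eta$, and that every nonzero program constant and nonzero entry of $Ub$ exceeds $2t$ in modulus.

For each $A$ in the family, let $\Phi:\mathbb{R}\to\mathbb{R}$ be the odd piecewise linear function that maps $tG_{ij}$ to $t(UAV^T)_{ij}$ and is the identity outside $(-2t,2t)$. Its nodes are at least $\zeta t$ apart and are moved by at most $\varepsilon t$. All its slopes therefore lie in $[1-u/4,1+u/4]$. Define

$$\operatorname{fl}\big(\Phi(a)\circ\Phi(a')\big)\equiv\Phi(a\circ a'),\qquad \operatorname{fl}\big(\sqrt{\Phi(a)}\big)\equiv\Phi(\sqrt a).$$

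The numbers $\Phi(a)$ and $\Phi(a)\pm\Phi(a')$ agree with $a$ and $a\pm a'$ to relative error $u/4$. Each rounded result thus equals the exact result times at most three factors $(1+\delta_i)^{\pm1}$, with $|\delta_i|\le u/4$. Its relative error is at most $(3u/4)/(1-3u/4)\le u$, so this arithmetic is admissible.

The function $\Phi$ preserves order and negation, and it fixes the constants and the entries of $Ub$. By induction, every number in the rounded run on $(tUAV^T,Ub)$ is the image under $\Phi$ of the corresponding number in the exact run on $(tG,Ub)$, with the same random bits. The exact run does not depend on $A$. The iterates of the two runs differ by at most $\sqrt n\,\varepsilon t$, hence by at most $\eta$ after multiplication by $tV^T$. The averaging argument of Lemma 4.1 now applies. □

Thus, in the standard model, all the exponents in Section 1 hold with $u$ in place of $\varepsilon$, up to dimensional factors.

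## 7. An illustration.

The figures here are obtained from the theorems, not from experiments. Let the products have accuracy $\varepsilon=2^{-53}$, and use all three tests in (1.2). Theorem 4.3 applies when $\alpha,\beta\ge\varepsilon$ and

$$360\,\alpha\beta<\varepsilon,\qquad 10800\,\alpha^3<\varepsilon^2.$$

These inequalities hold for $(\alpha,\beta)=(10^{-14},10^{-14})$ and for $(10^{-12},10^{-8})$. Both pairs appear in the experiments of [2, §7], there with the Frobenius norm.

For the first pair $g\approx2700$, and we may take $\rho=10^{-4}$. The matrices in the hard family then have four distinct singular values, approximately

$$1,\qquad0.27,\qquad10^{-4},\qquad3.7\times10^{-8}.$$

They are far from numerically rank deficient, and LSQR in exact arithmetic solves these problems in at most four steps. Yet for $n=120$, every method with $\varepsilon$-accurate products can be made to produce $2^{56}$ iterates that fail all three tests, with probability at least $1/2$.

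## 8. Discussion and conclusions.

For equal tolerances, LStest1 alone has the same worst-case exponent as the criteria of LSQR. They fail on different problems, however, and using them together raises the exponent from $1/2$ to $2/3$. This is a reason to retain criterion 2 when LStest1 is adopted. In terms of precision, a tolerance of $10^{-\ell}$ requires about $2\ell$ digits for either approach alone, and about $3\ell/2$ digits for the combination.

No number of linear tests that is independent of $n$ and $\varepsilon$ reaches tolerances of order $\varepsilon$. The obstruction disappears when the filter may depend on the iterate. By Lemma 3.1, a vector with $\xi(x,\varepsilon,\varepsilon)\le1$ passes criterion 1 or the Tikhonov test with $\lambda=\min\{\omega,1\}$, whenever $\alpha,\beta\ge10\varepsilon$. This is essentially the shift in the Karlson–Waldén estimate [12]. The test LStest2 of [2], which uses the minimal backward error, also lies outside our class.

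Our lower bounds concern worst-case problems and the true values in (2.2). A recursively updated estimate may fall below its threshold while the true value does not, as observed in [2, §4.3]. IEEE arithmetic also has properties beyond the standard model, which allow higher precision to be simulated. For a code that uses them, $\varepsilon$ should be read as the accuracy that its products actually attain.
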